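# Greedy Primal-Dual Algorithm without Feasibility Assumptions: Global Attraction and Sharp Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stolyar proved that trajectories of the greedy primal-dual (GPD) dynamic system are attracted to the optimal set of an underlying convex program, provided the program is strictly feasible. We remove this hypothesis and determine the speed of attraction. For any compact convex rate region, continuously differentiable concave utility and continuously differentiable convex constraints, feasible or not, the primal trajectory approaches the set of points that maximize utility among those of least constraint violation.

If this limiting problem has a Lagrange multiplier, the utility and constraint errors at time $t$ are $o(1/t)$. This cannot be improved, even under strict feasibility. Convergence is exponential when the region is a polytope, the constraints are affine and the utility has a locally Lipschitz gradient. For such utilities we also bound the error of the actual algorithm in Stolyar's stochastic network, stable or overloaded: for small values of its parameter $\beta$, the mean square error in slot $t$ is $O(e^{-\kappa\beta t}+\beta)$.

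*Key words and phrases:* Queueing networks, Primal-dual algorithm, Overload, Convergence rate, Convex optimization

## 1 Introduction

### 1.1 The problem

The GPD algorithm [15] controls a queueing network so as to maximize a concave utility $H$ of average commodity rates while keeping queues stable. As its parameter $\beta$ tends to zero, the rescaled averages $x(t)$ and queue lengths $q(t)$ follow the system

$$x'=v-x,\qquad q'=v\ \text{(reflected at }0),\qquad v\in\arg\max_{v\in V}(\nabla H(x)-q)\cdot v,$$

where $V$ is the rate region. The main result of [15], its Theorem 2, assumes that some point of $V$ has all coordinates strictly negative. It concludes that $x(t)$ approaches the maximizers of $H$ on $\{v\in V: v\le0\}$ and that $q(t)$ converges to a Lagrange multiplier. It gives no rate.

A controller that does not know the network statistics cannot check this hypothesis. The hypothesis fails under equality constraints, at critical load, and in overload. We ask what GPD does in general, and how quickly.

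### 1.2 Informal description of the results

We allow convex constraints $G(v)\le0$, and assume throughout that $H$ and $G$ are continuously differentiable. Let $d$ be the shortest vector for which $G(v)\le d$ has a solution in $V$. Thus $d=0$ exactly when the problem is feasible.

**(I)** The queues always satisfy $q(t)=td+o(\sqrt t)$, and $x(t)$ always approaches the maximizers of $H$ subject to $G\le d$. We give an explicit error bound at every time. If the limiting problem has a multiplier, the utility and constraint errors are $o(1/t)$ (Theorem 1).

**(II)** If $V$ is a polytope, $G$ is affine and $\nabla H$ is locally Lipschitz, these errors decay exponentially (Theorem 2). Strict concavity, uniqueness of solutions and feasibility are not needed.

**(III)** The orders in (I) are best possible, already for linear $H$ and $G$ in dimension two (Theorem 3).

**(IV)** The conclusion of (II) carries over to the stochastic network of [15] with a fixed small $\beta$, up to a mean square error $O(\beta)$ that is uniform in time (Theorem 4).

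### 1.3 Discussion

The GPD theory was extended to convex constraints by Stolyar [16], and to queues of either sign by Nazari and Stolyar [12]. Those results are qualitative and retain non-degeneracy conditions.

The closest quantitative work is by Wei and Neely [19], who treat feasible problems with linear constraints and i.i.d. modes. Given a multiplier and a Lipschitz gradient, their estimates yield an error $O(\beta+1/(\beta T))$ for the *average over $T$ slots* under GPD. They also obtain slower averaged bounds without a multiplier, with differently tuned parameters. Our main bounds concern the state at a given time. In the network model, the transient term $1/(\beta T)$ becomes exponentially small, and Markov modes, routing and overload are allowed. For the related drift-plus-penalty method, attraction of the queues to a unique multiplier is studied in [11, 17].

Linear queue growth along an optimal direction is known for overloaded MaxWeight systems [5, 14], which have no utility. Convergence to a "closest feasible problem" is known for the augmented Lagrangian method [1, 6], which solves a nonlinear subproblem, exactly or with increasing accuracy, at each step. Conditional gradient versions of that method are analysed for feasible problems in [7, 18, 20]. Our results concern GPD itself, with no change to the algorithm.

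The proof rests on three Lyapunov functions, arranged so that the third controls the integral of the second, and the second controls the integral of the first. Several ingredients have precedents. The third function extends Stolyar's $F^*$. The monotonicity of the dual bound in Lemma 3 is suggested by Bach's duality between conditional gradient and mirror descent [2], and its proof adapts the integral inequalities used for gradient flows [4]. Duality gaps serve as Lyapunov functions for best-response dynamics in [9]. In Section 4 we use the standard Poisson equation correction [3] and an exponential test function as in [8].

### 1.4 Layout of the rest of the paper

Section 2 fixes notation. Section 3 treats the dynamic system and Section 4 the stochastic network. Section 5 gives two applications. The Appendix proves a dual error bound.

## 2 Basic Notation

The Euclidean norm is $\|\cdot\|$, and $\rho(x,A)$ is the distance from a point $x$ to a set $A$. Vector inequalities and positive parts are taken componentwise, and $\mathbf 1$ is the vector of ones. We put $[\xi]^+_\eta=\xi$ for $\eta>0$ and $[\xi]^+_0=\xi^+$.

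The notation $F'\preceq f$ means that $F(t_2)-F(t_1)\le\int_{t_1}^{t_2}f$ whenever $t_1\le t_2$. Such inequalities can be added. Positive constants $C,c$ may change from line to line. They depend only on the problem data and on the compact set of initial conditions under consideration.

## 3 GPD Dynamic System: Attraction without Feasibility

### 3.1 Optimization Problem

Let $V\subset R^N$ be nonempty, compact and convex, and let $\tilde V\supset V$ be open and convex. Let $H:\tilde V\to R$ be concave and let $G:\tilde V\to R^J$ have convex components. Both are continuously differentiable. The setting of [15] is $G(v)=v$.

The set $\mathcal K=G(V)+R^J_+$ is closed and convex. Let $d$ be its element of least norm. Then

$$d\ge0,\qquad d\cdot(k-d)\ge0\quad\text{for all }k\in\mathcal K. \tag{1}$$

Since $G(v)^+\in\mathcal K$, the points of $V$ with $G(v)\le d$ are exactly the minimizers of $\|G(v)^+\|$ on $V$. Consider the problem

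$$\max\{H(v):\ v\in V,\ G(v)\le d\}. \tag{2}$$

Denote its value by $H^*$ and its nonempty compact solution set by $V^*$. Fix $v^*\in V^*$. Define the constraint error, the dual function and the multiplier set by

$$r(v)=\|(G(v)-d)^+\|,\qquad \varphi(y)=\max_{v\in V}\,[H(v)-H^*-y\cdot(G(v)-d)],$$

$$Q^*=\{y\in R^J_+:\varphi(y)=0\}.$$

The set $Q^*$ may be empty or unbounded. Rates will be expressed through the error of the quadratic penalty approximation,

$$\Delta(t)=\max_{v\in V}\Big[H(v)-\frac t2\,r(v)^2\Big]-H^*,\qquad t>0.$$

**Lemma 1.** *The function $\varphi$ is Lipschitz, and $0\le\varphi(y+sd)\le\varphi(y)$ for $y\ge0$, $s\ge0$. In particular $Q^*+sd\subseteq Q^*$. Moreover,*

$$\Delta(t)=\min_{y\ge0}\Big[\varphi(y)+\frac{\|y\|^2}{2t}\Big],\qquad \Delta(t)\downarrow0\ \text{ as }t\to\infty. \tag{3}$$

**Proof.** The assertions about $\varphi$ follow from boundedness of $G(V)$, the choice $v=v^*$, and (1). The formula in (3) follows from the minimax theorem, because

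$$-\tfrac t2\|u^+\|^2=\min_{y\ge0}\,[-y\cdot u+\|y\|^2/(2t)].$$

A maximizer $v_t$ in the definition of $\Delta(t)\ge0$ has $r(v_t)^2\le C/t$. Every limit point of $v_t$ is therefore feasible for (2), and $\limsup\Delta(t)\le\limsup H(v_t)-H^*\le0$. ∎

By (3), $\inf_{y\ge0}\varphi(y)=0$. So $Q^*$ is the set of optimal solutions of the dual of (2).

### 3.2 Dynamic System Definition

Write $H_x(v)=H(x)+\nabla H(x)\cdot(v-x)$ for the linearization of $H$ at $x$, and define $G_x$ likewise. Then $H_x\ge H$ and $G_x\le G$.

A *GPD-trajectory* is a locally absolutely continuous pair $(x,q):[0,\infty)\to\tilde V\times R^J_+$ such that, almost everywhere,

$$x'=v-x,\qquad v\in\arg\max_{u\in V}\,[H_x(u)-q\cdot G_x(u)], \tag{4}$$

$$q_j'=[w_j]^+_{q_j}\quad(j=1,\dots,J),\qquad\text{where }w=G_x(v). \tag{5}$$

For $G(v)=v$ these are the trajectories of [15], and they exist for every initial state [15, Lemma 1 and Theorem 1]. The treatment of nonlinear constraints follows [16]. Our statements apply to every trajectory, however ties in (4) are resolved.

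### 3.3 Global Attraction Results

Fix compact sets $V^\square\subset\tilde V$ and $Q^\square\subset R^J_+$. We consider trajectories starting in $V^\square\times Q^\square$, and "uniformly" refers to this family. After enlarging $V^\square$, we may assume that it is convex and contains $V$.

**Theorem 1.**

*(i) For all $t\ge1$,*

$$|H(x(t))-H^*|+t\,r(x(t))^2+\frac{\|q(t)-td\|^2}{t}\ \le\ C\Big(\Delta(t)+\frac1t\Big). \tag{6}$$

*In particular, uniformly,*

$$\rho(x(t),V^*)\to0,\qquad r(x(t))=o(t^{-1/2}),\qquad q(t)=td+o(t^{1/2}).$$

*(ii) If $Q^*\ne\emptyset$, the right side of (6) is at most $C/t$, and each trajectory satisfies*

$$|H(x(t))-H^*|+r(x(t))=o(1/t).$$

*(iii) Suppose $d=0$. If $Q^*\neq\emptyset$, then $q(t)$ converges to a point of $Q^*$, and $\rho(q(t),Q^*)\to0$ uniformly. If $Q^*=\emptyset$, then $\|q(t)\|\to\infty$.*

Strict feasibility implies $d=0$ and $Q^*\ne\emptyset$. Theorem 1 therefore contains Theorem 2 of [15].

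**Theorem 2.** *Let $V$ be a polytope, and let $H$ and $G$ have locally Lipschitz derivatives. Assume that either (a) $G$ is affine, or (b) $d=0$ and $Q^*\ne\emptyset$. Then there are $C,\kappa>0$ such that each trajectory satisfies, for some vector $q^\infty$ and all $t\ge0$,*

$$|H(x(t))-H^*|+r(x(t))+\rho(q(t),Q^*)+\|q(t)-td-q^\infty\|\le Ce^{-\kappa t}.$$

**Theorem 3.**

*(i) If $d=0$, every trajectory satisfies*

$$\frac1t\int_0^t\big(H(x(s))-H^*\big)\,ds\ \ge\ \Delta(t)-\frac Ct .$$

*(ii) Let $\epsilon(t)>0$ tend to $0$. Take $N=2$, $H(v)=v_1$ and $G(v)=v$.*

*(a) There are a feasible region $V$ and a trajectory for which each of*

$$\frac{H(x(t))-H^*}{\epsilon(t)},\qquad\frac{\sqrt t\;r(x(t))}{\epsilon(t)},\qquad\frac{\|q(t)\|}{\sqrt t\,\epsilon(t)}$$

*has upper limit $+\infty$ as $t\to\infty$.*

*(b) There are a strictly feasible region $V$ and a trajectory for which the same holds for $t\,(H(x(t))-H^*)/\epsilon(t)$ and $t\,r(x(t))/\epsilon(t)$.*

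**Remark.** Theorem 3(i) shows that, on every feasible instance, the term $\Delta(t)$ in (6) is present in the time-averaged error. We make no such instance-by-instance claim when $d\ne0$.

### 3.4 Preliminary Observations

Fix a trajectory. By (4) and (5), almost everywhere,

$$(H(x))'+H(x)=H_x(v),\qquad (G(x))'+G(x)=w,\qquad q'\ge w,\qquad q\cdot q'=q\cdot w. \tag{7}$$

Also, $x(t)=e^{-t}x(0)+\int_0^te^{s-t}v(s)\,ds$ stays in $V^\square$, so $q'$ is uniformly bounded. Replacing $x(0)$ by $v^*$ in this formula gives a point $\hat x(t)\in V$. Choose $c_0$ such that the values of $H$, and of each $G_j$, at $x(t)$ and $\hat x(t)$ differ by at most $c_0e^{-t}$. Define a scalar $h$ and a vector $z$ by

$$h(t)=H(x(t))-H^*-c_0e^{-t},$$

$$z'+z=q'-d,\qquad z(0)=G(x(0))-d+c_0\mathbf 1.$$

Thus $z$ is an exponential average of the excess queue growth. Finally, put

$$U(t)=\max_{u\in V}\,[H_{x(t)}(u)-q(t)\cdot G_{x(t)}(u)],$$

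$$D=U-H^*+q\cdot d,\qquad a=d\cdot z,\qquad \Gamma=D-h+q\cdot z .$$

All these functions are continuous.

**Lemma 2.** *At all times, and for all $y\ge0$,*

$$r(x)\le\|z\|,\qquad a\ge0,\qquad h-y\cdot z\le\varphi(y),\qquad D\ge\varphi(q)\ge0,\qquad\Gamma\ge0 .$$

**Proof.** By (7), $\zeta=z-G(x)+d$ satisfies $\zeta'+\zeta=q'-w\ge0$. Hence $\zeta\ge c_0e^{-t}\mathbf 1$. This gives the first inequality, as well as

$$z\ge G(\hat x)-d,\qquad h\le H(\hat x)-H^*.$$

So $z+d\in\mathcal K$, and (1) gives $a\ge0$. The third inequality follows from the same display, and the fourth from $H_x\ge H$ and $G_x\le G$. The last follows from the preceding two with $y=q$. ∎

The gradients are only continuous, so we cannot differentiate $U$ by the chain rule. The next proof avoids doing so.

**Lemma 3.** $U'\preceq-\|q'\|^2$.

**Proof.** Fix $\tau\ge0$. Put $y=q(\tau)$ and $\ell=H_{x(\tau)}-y\cdot G_{x(\tau)}$. This function is affine, and $\ell\le U(\tau)$ on $V$. The function

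$$B(t)=\ell(x(t))-H(x(t))+y\cdot G(x(t))$$

is nonnegative and vanishes at $\tau$. By (4) and (7), almost everywhere,

$$B'+B=\ell(v)-U(t)-(q-y)\cdot w\le U(\tau)-U(t)-(q-y)\cdot q'.$$

Integrating, we obtain

$$\tfrac12\|q(t)-q(\tau)\|^2\le\int_\tau^t\big(U(\tau)-U(s)\big)\,ds,\qquad t\ge\tau. \tag{8}$$

Suppose that $U(t_1)<U(t_2)$ for some $t_1<t_2$. Let $\tau$ be the last point of $[t_1,t_2]$ at which $U=U(t_1)$. Then the right side of (8) is negative for $t=t_2$, which is impossible. So $U$ is nonincreasing.

At almost every $\tau$, both $U$ and $q$ are differentiable. Dividing (8) by $(t-\tau)^2/2$ and letting $t\downarrow\tau$ gives $U'(\tau)\le-\|q'(\tau)\|^2$. The lemma follows, since a nonincreasing function satisfies $U(t_2)-U(t_1)\le\int_{t_1}^{t_2}U'$. ∎

### 3.5 Proof of Theorem 1

For parameters $y\ge0$ and $\tau\ge0$, define

$$F_1=\Gamma+a+\tfrac12\|z\|^2,\qquad F_2=F_1+D+a+\|z\|^2,$$

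$$F_3=\tfrac12\|q-(t-\tau)d-y\|^2+\big(\varphi(y)-h+y\cdot z\big)+(t-\tau)a+4F_2,\qquad t\ge\tau .$$

By Lemma 2, every summand is nonnegative.

**Lemma 4.** $F_1'\preceq0$, $\;F_2'\preceq-F_1$, *and* $F_3'\preceq\varphi(y)-F_2$.

**Proof.** Recall that $q'-d=z+z'$. Lemma 3 and (7) give

$$D'\preceq-\|q'\|^2+d\cdot q'=-\|z+z'\|^2-a-a', \tag{9}$$

$$h'=D-h+q\cdot(z+z'). \tag{10}$$

By (10),

$$(q\cdot z-h)'=q'\cdot z-\Gamma=\|z\|^2+z\cdot z'+a-\Gamma .$$

Adding (9) and the derivative of $a+\frac12\|z\|^2$, we obtain

$$F_1'\preceq-\|z'\|^2-\Gamma.$$

Inequality (9) also gives

$$(D+a+\|z\|^2)'\preceq-\|z\|^2-\|z'\|^2-a .$$

The sum of the last two displays yields $F_2'\preceq-F_1$.

The function $W=F_3-4F_2$ is locally absolutely continuous. Using (10) and $d\cdot(z+z')=a+a'$, we compute

$$\begin{aligned}W'&=(q-(t-\tau)d-y)\cdot(z+z')-h'+y\cdot z'+a+(t-\tau)a'\\&=h-y\cdot z-D+a-(t-\tau)a\ \le\ \varphi(y)-D+F_1 .\end{aligned}$$

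Hence $F_3'\preceq\varphi(y)-D-3F_1$. It remains to note that $F_2\le D+3F_1$. ∎

Since $h=D-\Gamma+(q-td)\cdot z+ta$, we also have

$$|h|\le F_2+(1+t)F_1+\|q-td\|\sqrt{2F_1},\qquad r(x)\le\sqrt{2F_1}. \tag{11}$$

**Proof of (i).** Fix $t\ge1$ and put $R_t=1+t\Delta(t)$. Take $\tau=0$, and let $y$ attain the minimum in (3). Then $\|y\|^2\le2R_t$ and $t\varphi(y)\le R_t$. Since $F_3(0)\le C(1+\|y\|^2)$, Lemma 4 gives

$$\tfrac12\|q(t)-td-y\|^2+\int_0^tF_2(s)\,ds\le CR_t .$$

For $s\le t$, Lemma 4 also gives $F_2(s)\ge F_2(t)+(t-s)F_1(t)$. Therefore

$$\|q(t)-td\|^2+tF_2(t)+t^2F_1(t)\le CR_t. \tag{12}$$

Substituting (12) into (11) proves (6). By (3), $H(x(t))\to H^*$ and $r(x(t))\to0$ uniformly. Also $\rho(x(t),V)\le Ce^{-t}$. Compactness of $V^\square$ now gives $\rho(x(t),V^*)\to0$ uniformly.

**Proof of (ii).** Take $y\in Q^*$. By (3), $\Delta(t)\le\|y\|^2/(2t)$, so $q-td$ is uniformly bounded. By Lemma 4, $F_2$ is integrable and nonincreasing, so $F_2(t)=o(1/t)$. The inequality $\frac t2F_1(t)\le F_2(t/2)$ then gives $F_1(t)=o(t^{-2})$. Apply (11).

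**Proof of (iii).** By Lemma 2 and (12), $\varphi(q(t))\le F_2(t)\to0$ uniformly. Every finite limit point of $q$ thus lies in $Q^*$. If $Q^*$ is empty, it follows that $\|q(t)\|\to\infty$.

Otherwise $q$ stays in a fixed compact set, and so $\rho(q(t),Q^*)\to0$ uniformly. For each $y\in Q^*$, the function $F_3$ is nonincreasing, and

$$F_3-\tfrac12\|q-y\|^2=-h+y\cdot z+4F_2\to0 .$$

Hence $\|q(t)-y\|$ converges. As in [15], choosing $y$ to be a limit point of $q$ finishes the proof. ∎

### 3.6 Proof of Theorem 2

In case (a), $Q^*\ne\emptyset$ by Lemma 7 in the Appendix. In both cases, then, $q-td$ is uniformly bounded. Since $Q^*+td\subseteq Q^*$, so is $\rho(q,Q^*)$. In case (b), $q$ itself is uniformly bounded. Lemma 7 therefore gives

$$\rho(q,Q^*)^2\le C\varphi(q)\le CF_2. \tag{13}$$

Fix $\tau\ge0$, and let $y$ be the projection of $q(\tau)$ on $Q^*$. At time $\tau$,

$$F_3=\tfrac12\|q-y\|^2+\Gamma-D+(y-q)\cdot z+4F_2\le CF_2 .$$

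Lemma 4 now gives, with $C_1$ independent of $\tau$,

$$\int_\tau^\infty F_2\le C_1F_2(\tau),\qquad\sup_{t\ge\tau}\|q(t)-(t-\tau)d-y\|^2\le C_1F_2(\tau). \tag{14}$$

As $F_2$ is nonincreasing, the first inequality implies $F_2(\tau+2C_1)\le F_2(\tau)/2$. Thus $F_2$, and with it $F_1$, decays exponentially.

By (13) and (14), the values of $q(t)-td$ for $t\ge\tau$ lie within $C\sqrt{F_2(\tau)}$ of $q(\tau)-\tau d$. So they converge exponentially fast to some $q^\infty$. The remaining bounds follow from (11) and (13). ∎

### 3.7 Proof of Theorem 3

**Proof of (i).** For $d=0$, equation (10) reads $h+h'=D+q\cdot q'$, and $D$ is nonincreasing by Lemma 3. Since $h$ is bounded, integration gives

$$\int_0^th\ \ge\ t\varphi(q(t))+\tfrac12\|q(t)\|^2-C\ \ge\ t\Delta(t)-C .$$

Finally, $H(x)-H^*\ge h$.

**Proof of (ii).** We first build a region in which a queue grows at a prescribed speed. Let $\psi>0$ be continuous, nonincreasing and square integrable on $[0,\infty)$. Put

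$$P(t)=\int_0^t\psi,\qquad\gamma(t)=P(t)\psi(t)+\int_t^\infty\psi^2 .$$

Since $P(t)=O(\sqrt t)$ and $\psi(t)=o(t^{-1/2})$, we have $\gamma(t)\to0$. For all $s,t\ge0$,

$$[\gamma(s)-P(t)\psi(s)]-[\gamma(t)-P(t)\psi(t)]=\int_t^s\psi(\xi)\big(\psi(s)-\psi(\xi)\big)\,d\xi\le0. \tag{15}$$

In particular, $\gamma$ is nonincreasing.

Fix $c_1>\gamma(0)$, and let $V$ be the closed convex hull of the curve $v(t)=(\gamma(t)-c_1,\psi(t))$. Its only feasible point is $(-c_1,0)$, so $H^*=-c_1$. Let $q(t)=(0,P(t))$, and let $x$ solve $x'=v-x$ with $x(0)=v(0)$. By (15), this is a GPD-trajectory. Both coordinates of $v(t)$ are nonincreasing, so $x(t)\ge v(t)$. Hence

$$H(x(t))-H^*\ge P(t)\psi(t),\qquad r(x(t))\ge\psi(t),\qquad\|q(t)\|=P(t)\ge t\psi(t). \tag{16}$$

If $P(\infty)<\infty$, include also the point $(-c_1-P(\infty),-1)$ in the convex hull. This makes the problem strictly feasible. The functional $u\mapsto u_1+c_1-P(t)u_2$ is nonpositive at the new point and nonnegative at $v(t)$, so $(x,q)$ is still a trajectory. Letting $t\to\infty$ in (15) shows that $u_1+c_1\le P(\infty)u_2$ on the curve, and hence on the enlarged region. So $H^*$ is unchanged, and (16) still holds.

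Now choose $1\le t_k\uparrow\infty$ with $\epsilon(t_k)\le8^{-k}$. For $p\in\{1,2\}$, put

$$\psi(t)=\sum_{k\ge1}2^{-k}\,t_k^{-1/p}\,e^{-t/t_k}.$$

This function is bounded and belongs to $L^p$, hence to $L^2$. It satisfies $\psi(t_k)\ge e^{-1}2^{-k}t_k^{-1/p}$. Evaluating (16) at $t_k$ proves (a) with $p=2$, and proves (b) with $p=1$ and the enlarged region. ∎

## 4 GPD Algorithm in a Stable or Overloaded Queueing Network

### 4.1 The Network Model and the Algorithm

We use the model of [15, Section 4.1]. Its $N$ nodes are divided into utility nodes $\mathcal N^u$ and processing nodes $\mathcal N^p$. The mode $m(t)$, $t=0,1,\dots$, is an exogenous finite irreducible Markov chain with transition matrix $P$ and stationary law $\pi$. In mode $m$, a control is chosen from a finite set $K(m)$. Control $k$ has three effects:

- It generates commodity amounts $b_n(k)$, $n\in\mathcal N^u$.
- It serves $\min\{\mu_n(k),Q_n(t)\}$ customers at each $n\in\mathcal N^p$. Each of them independently moves to node $j$ with probability $p_{nj}(k)$, and leaves the network with the remaining probability.
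- It brings $\lambda_n(k)$ new customers to each $n\in\mathcal N^p$.

As in [15], setting any of the service amounts of an available control to zero gives another available control.

Let $\bar b(k)\in R^N$ have coordinates $b_n(k)$ on $\mathcal N^u$ and $\lambda_n(k)-\mu_n(k)+\sum_j\mu_j(k)p_{jn}(k)$ on $\mathcal N^p$. The rate region is the polytope

$$V=\sum_m\pi_mV_m,\qquad V_m=\operatorname{conv}\{\bar b(k):k\in K(m)\}.$$

The utility $H$ depends only on the commodity coordinates. It is concave and continuously differentiable on an open convex set containing all commodity vectors. We take $G$ to be the projection on the processing coordinates. Vectors indexed by $\mathcal N^p$, such as $Q(t)$ and $d$, are padded with zeros.

Let $b(t)\in R^N$ consist of the commodities generated in slot $t$ and the increments $Q(t+1)-Q(t)$. With $0<\beta\le1$ and $q(t)=\beta Q(t)$, the GPD algorithm is

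$$k(t)\in\arg\max_{k\in K(m(t))}\theta(t)\cdot\bar b(k),\qquad\theta(t)=\nabla H(X(t))-q(t),$$

$$X(t+1)=X(t)+\beta\,(b(t)-X(t)).$$

Thus $G(X(t))$ is the running average of queue growth. It does not affect the decisions.

### 4.2 Optimality of GPD Algorithm

Enlarge the convex set $V^\square$ so that it contains all possible values of $b(t)$. Put

$$\omega=\beta+\max\{\|\nabla H(x)-\nabla H(x')\|:\ x,x'\in V^\square,\ \|x-x'\|\le\beta\operatorname{diam}V^\square\}.$$

Then $\omega\to0$ as $\beta\to0$, and $\omega\le C\beta$ if $\nabla H$ is locally Lipschitz. Constants below do not depend on $\beta$ or on time.

**Theorem 4.** *In (i) and (iii), let $(X(0),q(0))\in V^\square\times Q^\square$.*

*(i) For $T\ge1$, the mean rate vector $u_T=\frac1T\sum_{t<T}\mathbb E\,b(t)$ and the queue lengths satisfy*

$$|H(u_T)-H^*|\le C\Big(\omega+\frac1{\beta T}\Big),\qquad\mathbb E\|Q(T)-Td\|^2\le\frac{C(1+\beta\omega T)}{\beta^2}.$$

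*(ii) In any stationary regime of the algorithm, $H^*-C\omega\le H(\mathbb E\,b(t))\le H^*$.*

*(iii) If $\nabla H$ is locally Lipschitz, there are $\kappa,\beta_0>0$ such that, for all $\beta\le\beta_0$ and $t\ge0$,*

$$\mathbb E\Big[(H(X(t))-H^*)^2+\|G(X(t))-d\|^2+\rho(q(t),Q^*)^2\Big]\le C\big(e^{-\kappa\beta t}+\beta\big).$$

**Remark.** Part (iii) is the main assertion. Its term $\beta$ cannot be reduced in order: the running average of an uncontrolled, nonconstant i.i.d. commodity already has variance of order $\beta$. Part (i) extends the averaged bounds of [19]. Part (ii) is a quantitative form of the property (AO-2), stated without proof in [15, Section 4.9]. We do not assert that a stationary regime always exists; in overload there is none.

### 4.3 Preliminary Observations

Let $\mathcal F_t$ be the history up to and including the choice of $k(t)$, and put $v(t)=\mathbb E[b(t)\mid\mathcal F_t]$. Let $v^\circ$ be $v^*$ with its processing coordinates replaced by $d$. Then $H(v^\circ)=H^*$. Define

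$$g^*=\nabla H(v^*)=\nabla H(v^\circ),\qquad\sigma_m(\theta)=\max_{u\in V_m}\theta\cdot(u-v^\circ),\qquad\sigma=\sum_m\pi_m\sigma_m .$$

For $y\in Q^*$, the point $v^*$ maximizes $H(u)-y\cdot u$ on $V$, and $y\cdot(v^*-v^\circ)=0$. Together with (1), this gives

$$\sigma(g^*-y)=0\quad(y\in Q^*),\qquad\sigma(-sd)=0\quad(s\ge0). \tag{17}$$

Applying the matrix $(I-P+\mathbf 1\pi)^{-1}$ to the vector $(\sigma_m(\theta))_m$ gives globally Lipschitz functions $\chi_m$ with

$$\chi_m(\theta)-\sum_{m'}P_{mm'}\chi_{m'}(\theta)=\sigma_m(\theta)-\sigma(\theta). \tag{18}$$

For fixed $\theta$, it follows that $\sigma_{m(t)}(\theta)-\sigma(\theta)$ is a bounded martingale difference plus the telescoping term $\chi_{m(t)}(\theta)-\chi_{m(t+1)}(\theta)$.

The function $D$ of Section 3 now takes the form

$$D(t)=\sigma(\theta(t))+H_{X(t)}(v^\circ)-H^*\ \ge\ \varphi(q(t))\ \ge\ 0 .$$

**Lemma 5.** *We have $v(t)\in V_{m(t)}$ and $\theta(t)\cdot(v(t)-v^\circ)\ge\sigma_{m(t)}(\theta(t))-C\beta$.*

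**Proof.** Write $k=k(t)$. The vector $v(t)$ is $\bar b(k)$ with each $\mu_n$ replaced by $\min\{\mu_n,Q_n\}$. The drift is affine in the service amounts, and every vertex of the box $\prod_n[0,\mu_n]$ is available. This proves the first claim. The second follows from

$$\theta\cdot(\bar b(k)-v)=\sum_n(\mu_n-Q_n)^+\Big(q_n-\sum_jp_{nj}q_j\Big)\le\beta\sum_n\mu_n^2 .\qquad∎$$

The first claim holds under any policy. Hence every limit point of $u_T$ lies in $V$, whatever the policy. So $\|d\|$ is the least possible norm of a mean queue growth rate, and no policy with that growth rate has utility above $H^*$.

Let $\Pi$ be the projection on $Q^*$, which is nonempty by Lemma 7. We compare $q(t)$ with a reference process $y(t)$, $t\ge s$, in three ways:

- **(A)** $g=0$, $s=0$, and $y(t)=\beta td$.
- **(B)** $g=g^*$, $s$ is any fixed time, and $y(t)=\Pi q(s)+\beta(t-s)d$.
- **(C)** $g=g^*$, $s=0$, and $y(t)=\Pi q(t)$.

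Put $B_g(x)=H^*+g\cdot(x-v^\circ)-H(x)$. This function is bounded on $V^\square$, and $B_{g^*}\ge0$. With $\eta(t)=g-y(t)$, define

$$A(t)=\beta\big[\chi_{m(t)}(\eta(t))-\chi_{m(t)}(\theta(t))\big],\qquad Y=\tfrac12\|q-y\|^2+B_g(X)+A+C_0\beta .$$

Since $|A|\le C\beta(1+\|q-y\|)$, we can choose $C_0$ so that

$$\tfrac14\|q-y\|^2+B_g(X)\le Y\le\|q-y\|^2+B_g(X)+2C_0\beta. \tag{19}$$

**Lemma 6.** *In each of the three cases, with $C$ independent of $Q(0)$,*

$$\mathbb E[Y(t+1)-Y(t)\mid\mathcal F_t]\le-\beta\big[D(t)+B_g(X(t))\big]+C\beta\omega .$$

**Proof.** In each case $\sigma(\eta(t))=0$ by (17), and $\|y(t+1)-y(t)\|\le C\beta$. Moreover,

$$\|q(t+1)-y(t+1)\|\le\|q(t+1)-y(t)-\beta d\|;$$

in case (C) this uses $y(t)+\beta d\in Q^*$. The increment of $\frac12\|q-y\|^2+B_g(X)$ is therefore at most

$$\begin{aligned}&\beta(q-y)\cdot(b-v^\circ)+\beta(g-\nabla H(X))\cdot(b-X)+C\beta\omega\\&\qquad=\beta(\eta-\theta)\cdot(b-v^\circ)-\beta\big[B_g(X)+H_X(v^\circ)-H^*\big]+C\beta\omega .\end{aligned}$$

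By Lemma 5, the first term on the right has conditional mean at most $\beta[\sigma_m(\eta)-\sigma_m(\theta)]+C\beta^2$, where $m=m(t)$.

Both $\eta$ and $\theta$ change by at most $C\omega$ in one slot. By (18), the conditional mean increment of $A$ is thus at most

$$\beta\big[-\sigma_m(\eta)+\sigma_m(\theta)-\sigma(\theta)\big]+C\beta\omega .$$

Adding these estimates proves the lemma. ∎

### 4.4 Proof of Theorem 4(i) and (ii)

Sum Lemma 6 in case (A), and use the bound $Y\ge-C$ from (19). This gives

$$\frac1T\sum_{t<T}\mathbb E[H^*-H(X(t))\mid\mathcal F_0]\le C\omega+\frac{Y(0)+C}{\beta T}. \tag{20}$$

The update rule shows that $u_T$ is within $C/(\beta T)$ of $\frac1T\sum_{t<T}\mathbb EX(t)$. Concavity and (20) give the lower bound on $H(u_T)$.

Case (B) with $s=0$ gives the bound on $\mathbb E\|Q(T)-Td\|^2$. For the upper bound on $H(u_T)$, fix $y\in Q^*$. By concavity and Lemma 5,

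$$H(u_T)-H^*\le g^*\cdot(u_T-v^\circ)\le\frac1T\sum_{t<T}\mathbb E\,\sigma_{m(t)}(g^*-y)+\frac{y\cdot\mathbb E[Q(T)-Q(0)-Td]}T .$$

The first term is at most $C/T$, by (17) and (18). The second is at most $C\sqrt{1+\beta\omega T}/(\beta T)\le C(\omega+1/(\beta T))$. This proves (i).

In a stationary regime, $X(0)\in V^\square$ almost surely, because the distance to $V^\square$ contracts by the factor $1-\beta$ in each slot. The left side of (20) is bounded. Letting $T\to\infty$ and using Fatou's lemma gives $\mathbb EH(X)\ge H^*-C\omega$. Since $\mathbb EX=\mathbb Eb$, Jensen's inequality gives the lower bound in (ii).

Next, $\mathbb Eb\in V$ by Lemma 5. The vector $(Q(T)-Q(0))/T$ is bounded and tends to zero in probability, so $G(\mathbb Eb)=0$. Thus $\mathbb Eb$ is feasible for (2), which gives the upper bound. ∎

### 4.5 Proof of Theorem 4(iii)

Now $\omega\le C\beta$. Write $B=B_{g^*}$.

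*Step 1: attraction to $Q^*$.* Consider case (C). The function $\min\{\xi,\sqrt\xi\}$ is increasing and subadditive. So (19), Lemma 6 and Lemma 7 give

$$\mathbb E[Y(t+1)-Y(t)\mid\mathcal F_t]\le-c\beta\min\{Y(t),\sqrt{Y(t)}\}+C\beta^2 .$$

The definition of $Y$ also gives $|Y(t+1)-Y(t)|\le C\beta\sqrt{1+Y(t)}$. In particular, $\sqrt{1+Y}$ changes by at most $C\beta$ in one slot.

Let $f(\xi)=e^{\sqrt{1+\xi}}-e$. For $\xi\ge0$,

$$f(\xi)\ge\xi,\qquad 0\le f''(\xi)\le\frac{f(\xi)+e}{1+\xi},\qquad f'(\xi)\le f(\xi)+e,\qquad f'(\xi)\min\{\xi,\sqrt\xi\}\ge cf(\xi).$$

Taylor's formula yields

$$\mathbb Ef(Y(t+1))\le(1-c\beta+C\beta^2)\,\mathbb Ef(Y(t))+C\beta^2 .$$

For $\beta\le\beta_0$, the coefficient is at most $1-\kappa\beta$, where we may take $\kappa\le1/2$. Put $\varepsilon(t)=e^{-\kappa\beta t}+\beta$. Iterating and using (19), we obtain

$$\mathbb E\big[\rho(q(t),Q^*)^2+B(X(t))\big]\le C\varepsilon(t). \tag{21}$$

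*Step 2: estimates on a window.* The set $Q^*$ may be unbounded and $B$ may vanish identically, so (21) does not yet control utility. Let $n=\lceil1/\beta\rceil$, fix $s$, and consider case (B) for $s\le t\le s+n$. Lemma 6, (19) and (21) give

$$\mathbb E\big[\|q(t)-y(t)\|^2+B(X(t))\big]\le C\varepsilon(s).$$

Consequently,

$$\mathbb E\|q(t)-q(s)-\beta(t-s)d\|^2\le C\varepsilon(s). \tag{22}$$

For a sufficiently small fixed $\delta>0$ and all $x\in V^\square$, the Lipschitz property of $\nabla B$ gives

$$0\le B(x-\delta\nabla B(x))\le B(x)-\tfrac\delta2\|\nabla B(x)\|^2 .$$

Hence $\|\nabla H(x)-g^*\|^2\le CB(x)$, and so $\mathbb E\|\theta(t)-\eta(t)\|^2\le C\varepsilon(s)$.

For $y\in Q^*$, define the loss in slot $t$ by

$$L_t(y)=\sigma_{m(t)}(g^*-y)-(g^*-y)\cdot(v(t)-v^\circ)\ \ge0 .$$

By Lemma 5, $L_t(y(t))\le C(\|\theta(t)-\eta(t)\|+\beta)$. Thus $\mathbb EL_t(y(t))^2\le C\varepsilon(s)$.

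We next replace $y(t)$ by a bounded multiplier. The convex functions $y\mapsto\pi_m\sigma_m(g^*-y)$ sum to zero on $Q^*$, so each is affine there. Hence $L_t$ is affine and nonnegative on $Q^*$, and cannot decrease along a recession direction of $Q^*$.

The polyhedron $Q^*$ is the sum of a polytope and its recession cone, and this cone contains $d$. Let $y_0$ be the polytope component in such a decomposition of $\Pi q(s)$, chosen as a function of $Q(s)$. Then $y_0\in Q^*$, $\|y_0\|\le C$, and $0\le L_t(y_0)\le L_t(y(t))$. Now write

$$g^*\cdot(b(l)-v^\circ)=\sigma_{m(l)}(g^*-y_0)+(g^*-y_0)\cdot(b(l)-v(l))-L_l(y_0)+y_0\cdot(b(l)-v^\circ).$$

Multiply by $\beta$ and sum over $s\le l<t$. We bound the second moments of the four resulting sums.

- By (17) and (18), the first is $\beta$ times the sum of a bounded term and a martingale with bounded increments. Its second moment is at most $C\beta^2n\le C\beta$.
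- The second is $\beta$ times a martingale with bounded increments, and has the same bound.
- The third has second moment at most $C\varepsilon(s)$, by Minkowski's inequality and $\beta n\le2$.
- The fourth has second moment at most $C\varepsilon(s)$, by (22).

Define the linear map $\Lambda u=(g^*\cdot u,\,G(u))$. Together with (22), these bounds give

$$\mathbb E\Big\|\beta\sum_{l=s}^{t-1}\Lambda(b(l)-v^\circ)\Big\|^2\le C\varepsilon(s),\qquad s\le t\le s+n. \tag{23}$$

*Step 3: the running average.* Put $\alpha(t)=(\mathbb E\|\Lambda(X(t)-v^\circ)\|^2)^{1/2}$. We have

$$X(t)-v^\circ=(1-\beta)^{t-s}(X(s)-v^\circ)+\beta\sum_{l=s}^{t-1}(1-\beta)^{t-1-l}(b(l)-v^\circ).$$

The weights $(1-\beta)^{t-1-l}$ are monotone in $l$ and lie in $[0,1]$. Summation by parts and (23) therefore give

$$\alpha(t)\le(1-\beta)^{t-s}\alpha(s)+C\sqrt{\varepsilon(s)},\qquad s\le t\le s+n .$$

Here $(1-\beta)^n\le e^{-1}$, whereas $\sqrt{\varepsilon(s+n)}\ge e^{-1/2}\sqrt{\varepsilon(s)}$. Induction over successive windows yields $\alpha(t)^2\le C\varepsilon(t)$ for all $t$.

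Finally, $H(X)-H^*=g^*\cdot(X-v^\circ)-B(X)$, and $B(X)^2\le CB(X)$. The bound on $\alpha$ and (21) complete the proof. ∎

## 5 Applications

**Exact or incompatible rate guarantees.** In [15, Section 5.2], virtual queues enforce bounds on traffic rates and power usage, under the assumption that all bounds can be met strictly. Theorem 1 shows that the associated trajectories need no such assumption. A lower and an upper bound may coincide, prescribing a rate exactly. If the bounds are incompatible, $q(t)/t$ converges to the smallest relaxation $d$ that makes them compatible, and $x(t)$ optimizes utility subject to the relaxed bounds. For utilities with locally Lipschitz gradients, the utility and constraint errors decay exponentially by Theorem 2(a).

**Choosing where overload falls.** Suppose that queue $j$ has weight $\gamma_j>0$ in the decision rule, as in [15, Section 3.8.2]. Replacing $G_j$ by $\sqrt{\gamma_j}\,G_j$ and $q_j$ by $\sqrt{\gamma_j}\,q_j$ reduces the weighted system to (4)–(5). By Theorem 1, its primal trajectories approach the maximizers of $H$ among the minimizers of $\sum_j\gamma_j(G_j(v)^+)^2$. The weights thus determine how an unavoidable violation is shared among the constraints.

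## 6 Appendix: A Dual Error Bound

We use Hoffman's bound [10]: if a finite system of linear inequalities has a solution, then the distance from any point to its solution set is at most a constant times the largest violation at that point.

**Lemma 7.** *Let $V$ be a polytope.*

*(i) $Q^*$ is a polyhedron. It is nonempty if $G$ is affine.*

*(ii) Suppose that $Q^*\ne\emptyset$ and that $H,G$ have locally Lipschitz derivatives. On each bounded subset of $R^J_+$ there is $c>0$ such that*

$$\varphi(y)\ge c\min\{\rho(y,Q^*),\ \rho(y,Q^*)^2\}.$$

*If $G$ is affine, one constant works on all of $R^J_+$.*

**Proof.** Let $v^1,\dots,v^I$ be the vertices of $V$. Define affine functions of $y$ by

$$\alpha_0(y)=y\cdot(d-G(v^*)),\qquad\alpha_i(y)=\Big(\nabla H(v^*)-\sum_jy_j\nabla G_j(v^*)\Big)\cdot(v^i-v^*).$$

For $y\ge0$ we have $\alpha_0\ge0$. Also $\max_{i\ge1}\alpha_i\ge0$, because $v^*$ is a convex combination of the vertices.

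By concavity, $y\ge0$ belongs to $Q^*$ exactly when $\alpha_i(y)\le0$ for $i=0,\dots,I$. So $Q^*$ is a polyhedron. If $G$ is affine, all constraints of (2) are affine, and the Kuhn–Tucker theorem provides a multiplier without any strict feasibility condition [13, Section 28]. This proves (i).

Put $\alpha=\alpha_0+\max_{i\ge1}\alpha_i$. Hoffman's bound gives $\rho(y,Q^*)\le C\alpha(y)$ for $y\ge0$. In the definition of $\varphi$, use the point $v^*+s(v^i-v^*)$ with a maximizing index $i$. This gives

$$\varphi(y)\ge\alpha_0+s\alpha_i-Ls^2\ge s\alpha-Ls^2,\qquad0\le s\le1 .$$

The constant $L>0$ can be chosen uniformly for bounded $y$, and for all $y\ge0$ when $G$ is affine. Taking $s=\min\{1,\alpha/(2L)\}$ gives $\varphi(y)\ge\min\{\alpha/2,\ \alpha^2/(4L)\}$, which proves (ii). ∎
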